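# A short proof of the tail dependence formula for Pareto-mixture distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the formula for the stable tail dependence function of a Pareto-mixture distribution, the main result of Krupskii (2026). At every high threshold, we write the joint exceedance probability exactly as an expected maximum of normalized conditional probabilities. The unknown marginal quantiles cancel in the normalization, and a single dominated convergence argument gives the limit. The common factor need not have a density, and the moment condition is the one required to state the formula. We then use the same identity to extend a criterion for asymptotic independence, and to settle the boundary cases of a model with two exponential factors.

## 1 Introduction

Multiplying a random vector by a common heavy-tailed factor is a standard way of generating joint extremes. The construction underlies the multivariate $t$ distribution and, on the logarithmic scale, the spatial factor copula models of Krupskii et al. (2018).

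The extremal dependence of a vector $\mathbf X$ with continuous marginals and copula $C_{\mathbf X}$ is described by the stable tail dependence function
$$
\ell_{\mathbf X}(w_1,\ldots,w_d)=\lim_{n\to\infty}n\left\{1-C_{\mathbf X}\left(1-\frac{w_1}{n},\ldots,1-\frac{w_d}{n}\right)\right\},\qquad w_1,\ldots,w_d\ge 0 .
$$
The upper tail dependence coefficient of a pair is $\lambda_U^{X_i,X_k}=2-\ell_{X_i,X_k}(1,1)$, and the pair is called upper tail dependent when this coefficient is positive.

Krupskii (2026) considered the Pareto mixture
$$
X_i=Z_iP^{1/\nu_i},\qquad i\in\{1,\ldots,d\}, \tag{1}
$$
where $\nu_i>0$ and the factor $P>0$ has a Pareto-type tail and is independent of $\mathbf Z=(Z_1,\ldots,Z_d)^\top$. Proposition 1 of that paper gives an integral formula for $\ell_{\mathbf X}$. Its proof expands each marginal tail by splitting and truncating an integral, replaces the true quantiles by approximate ones, and takes a further limit in the joint distribution.

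The formula belongs to the family of results descending from the lemma of Breiman (1965), and shorter derivations are known. Segers (2012, Lemma 3.1) treated a unit Fréchet factor by reducing the joint event to a single inequality for the factor. Engelke et al. (2019, Proposition 1 and equation (6)) gave the bivariate formula for a regularly varying factor. The closest work is that of Ho and Dombry (2019, Propositions 2.2, 2.5 and 2.11). They deduce multivariate regular variation from Breiman's lemma, accommodate unequal exponents by continuous mapping, and reach the copula through the convergence of maxima. Even when stripped of this general theory, the route has three parts: the asymptotics of the marginal tails, the asymptotics of the joint tail at explicit thresholds, and a transfer from those thresholds to the copula scale.

In this paper, we work at the true quantiles throughout. An exact identity removes both the separate joint asymptotics and the transfer, so that only one elementary limit remains. Neither the formula nor the weaker hypotheses under which we prove it are new, since both follow from the work above. Our contribution is the proof, together with its consequences for asymptotic independence.

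Two ingredients are borrowed. The nesting of exceedance events, which Segers (2012) also exploits, is an instance of conditional comonotonicity (Jouini and Napp, 2004); see Ansari (2026, Section 1.2) for the associated upper product of copulas. The domination we use is the usual one behind Breiman's lemma for Pareto-type tails (see Davis and Mikosch, 2008, Lemma 2.3). No result from these papers is assumed in our proofs.

Section 2 states the assumptions and proves the tail formula and the criteria for asymptotic independence. Section 3 applies them to two special cases, and Section 4 concludes.

## 2 Pareto mixtures and their tail properties

### 2.1 The model and its assumptions

We write $F$ for distribution functions and $\bar F=1-F$ for univariate survival functions. As in Krupskii (2026), each $Z_i$ has a continuous distribution function. Conditioning on $P$ shows that each $X_i$ does too, so $C_{\mathbf X}$ is unique. Define
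$$
Y_i=\max(Z_i,0)^{\nu_i},\qquad \zeta_i=\mathrm E\,Y_i=\int_0^\infty \bar F_{Z_i}(y^{1/\nu_i})\,\mathrm dy .
$$

**Assumption 1.** *There is a constant $\xi_P\in(0,\infty)$ such that $z\bar F_P(z)\to\xi_P$ as $z\to\infty$. Moreover, $\Pr(Z_i>0)>0$ for every $i$.*

Under this assumption $\zeta_i>0$. The constant $K=\sup_{z>0}z\bar F_P(z)$ is finite, because $z\bar F_P(z)$ is at most $z$ and has a finite limit.

Krupskii (2026) assumes that $F_{Z_i}(0)<1$, that $P$ has a density with $z^2f_P(z)$ bounded and converging to $\xi_P$, and that $\bar F_{Z_i}(z)=o(z^{-(1+\epsilon)\nu_i})$ for some $\epsilon>0$. Integrating the density gives Assumption 1, and the last condition gives $\zeta_i<\infty$. Proposition 1 below therefore contains the original result in full.

### 2.2 Tail properties

A coordinate with $w_i=0$ can be deleted from the definition of $\ell_{\mathbf X}$, so we take all $w_i>0$. Limits are taken as $n\to\infty$ through the real numbers.

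**Proposition 1.** *Let $\mathbf X$ be given by (1). If Assumption 1 holds and $\zeta_1,\ldots,\zeta_d<\infty$, then*
$$
\ell_{\mathbf X}(w_1,\ldots,w_d)=\mathrm E\max_i\frac{w_iY_i}{\zeta_i}
=\int_0^\infty\left[1-F_{\mathbf Z}\left\{\left(\frac{y\zeta_1}{w_1}\right)^{1/\nu_1},\ldots,\left(\frac{y\zeta_d}{w_d}\right)^{1/\nu_d}\right\}\right]\mathrm dy. \tag{2}
$$

**Proof of Proposition 1:** Let $q_i=F_{X_i}^{-1}(1-w_i/n)$. Since $P$ is unbounded and $\Pr(Z_i>0)>0$, the variable $X_i$ is unbounded above, so $q_i\to\infty$. Take $n$ large enough that every $q_i$ is positive, and put $t_i=q_i^{\nu_i}$.

With the convention $t_i/0=\infty$, the events $\{X_i>q_i\}=\{P>t_i/Y_i\}$ are nested given $\mathbf Z$. The conditional probability of their union is therefore the largest of the conditional probabilities
$$
p_i=\bar F_P(t_i/Y_i).
$$
Since $\mathrm E\,p_i=\Pr(X_i>q_i)=w_i/n$, we have the exact identity
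$$
n\left\{1-C_{\mathbf X}\left(1-\frac{w_1}{n},\ldots,1-\frac{w_d}{n}\right)\right\}
=n\,\mathrm E\max_i p_i=\mathrm E\max_i\, w_i\frac{p_i}{\mathrm E\,p_i}. \tag{3}
$$
By Assumption 1,
$$
0\le t_ip_i\le KY_i\qquad\text{and}\qquad t_ip_i\to\xi_PY_i\quad\text{pointwise}. \tag{4}
$$
Dominated convergence gives $t_ip_i\to\xi_PY_i$ in $L^1$, and hence
$$
\frac{p_i}{\mathrm E\,p_i}=\frac{t_ip_i}{\mathrm E(t_ip_i)}\to\frac{Y_i}{\zeta_i}\quad\text{in }L^1 .
$$
As $|\max_i a_i-\max_i b_i|\le\sum_i|a_i-b_i|$, the right side of (3) tends to $\mathrm E\,M$, where $M=\max_i w_iY_i/\zeta_i$. The integral in (2) is $\int_0^\infty\Pr(M>y)\,\mathrm dy=\mathrm E\,M$. $\qquad\Box$

The ratio $p_i/\mathrm E\,p_i$ does not change when $p_i$ is multiplied by a constant. This is why we never have to approximate the quantiles: it is enough to know that they tend to infinity.

**Corollary 1.** *Under the assumptions of Proposition 1,*
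$$
\lambda_U^{X_i,X_k}=\mathrm E\min\left(Y_i/\zeta_i,\;Y_k/\zeta_k\right).
$$
*In particular, $(X_i,X_k)^\top$ is upper tail dependent if and only if $\Pr(Z_i>0,Z_k>0)>0$.*

**Proof of Corollary 1:** Apply (2) to the pair with $w_i=w_k=1$, and use $a+b-\max(a,b)=\min(a,b)$. $\qquad\Box$

We now turn to asymptotic independence. Part (b) of the next result is Proposition 2(b) of Krupskii (2026). Part (a) extends Proposition 2(a) of that paper, which requires $Z_k$ to have a power tail of index smaller than $\nu_k$. Such a tail forces $\zeta_k=\infty$, and this is all that we need.

**Proposition 2.** *Under Assumption 1, either of the following conditions implies $\lambda_U^{X_i,X_k}=0$.*

*(a) $\zeta_i<\infty$ and $\zeta_k=\infty$.*

*(b) $\lambda_U^{Z_i,Z_k}=0$, and for $l\in\{i,k\}$ there are constants $c_l>0$ and $0<\gamma_l<\nu_l$ such that $z^{\gamma_l}\bar F_{Z_l}(z)\to c_l$ as $z\to\infty$.*

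**Proof of Proposition 2:** Keep the notation of the proof of Proposition 1, with $w_i=w_k=1$. We must show that $\lambda_n=n\Pr(X_i>q_i,X_k>q_k)$ tends to zero.

(a) The derivations of (3) and (4) use no moment condition. Taking the intersection of the nested events in place of their union, we obtain
$$
\lambda_n=\mathrm E\min\left(\frac{p_i}{\mathrm E\,p_i},\frac{p_k}{\mathrm E\,p_k}\right). \tag{5}
$$
By (4) and Fatou's lemma, $\mathrm E(t_kp_k)\to\infty$, whereas $t_kp_k\le KY_k<\infty$. Thus $p_k/\mathrm E\,p_k\to0$ pointwise. Since $\mathrm E(t_ip_i)\to\xi_P\zeta_i$, for large $n$ we also have $p_i/\mathrm E\,p_i\le 2KY_i/(\xi_P\zeta_i)$, which is integrable. Dominated convergence in (5) gives $\lambda_n\to0$.

(b) This time we condition on $P$. For $l\in\{i,k\}$, put
$$
a_l=\Pr(X_l>q_l\mid P)=\bar F_{Z_l}(q_lP^{-1/\nu_l}),\qquad R_l=P^{\gamma_l/\nu_l}.
$$
Then $\mathrm E\,a_l=1/n$, and $R_l$ is integrable because $\bar F_P(z)\le K/z$ and $\gamma_l<\nu_l$. With $K_l=\sup_{z>0}z^{\gamma_l}\bar F_{Z_l}(z)<\infty$, the analogue of (4) is
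$$
0\le q_l^{\gamma_l}a_l\le K_lR_l\qquad\text{and}\qquad q_l^{\gamma_l}a_l\to c_lR_l\quad\text{pointwise}.
$$
Hence $\mathrm E(q_l^{\gamma_l}a_l)\to c_l\,\mathrm E\,R_l>0$. For large $n$, both $na_i=a_i/\mathrm E\,a_i$ and $na_k=a_k/\mathrm E\,a_k$ are therefore bounded by the integrable variable
$$
D=\sum_{l\in\{i,k\}}\frac{2K_lR_l}{c_l\,\mathrm E\,R_l}.
$$
Let $\bar C$ be the survival copula of $(Z_i,Z_k)^\top$, so that $\lambda_n=\mathrm E\{n\bar C(a_i,a_k)\}$. The integrand is at most $na_i\le D$. Once $n>D$, it is also at most $n\bar C(D/n,D/n)$, which tends to $D\lambda_U^{Z_i,Z_k}=0$. Dominated convergence completes the proof. $\qquad\Box$

*Remark 1:* Identities (3) and (5) hold for any positive factor independent of $\mathbf Z$, provided that the quantiles are positive. The Pareto-type tail is needed only to find the limit of $p_i/\mathrm E\,p_i$.

## 3 Special cases

### 3.1 Gaussian components

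Let $\mathbf Z$ be multivariate normal with standard marginals, and let $P$ satisfy Assumption 1. Then $\zeta_i=2^{\nu_i/2-1}\Gamma\{(\nu_i+1)/2\}/\sqrt\pi$ is finite, so (2) applies. By Corollary 1, the pair $(X_i,X_k)^\top$ is upper tail dependent unless $Z_i$ and $Z_k$ have correlation $-1$.

### 3.2 Two exponential factors

Let $\mathbf Z^*$ be multivariate normal with standard marginals, and let $\mathcal E_0,\mathcal E_1$ be $\mathrm{Exp}(1)$ variables, with all three independent. For $\alpha_i>0$, consider
$$
\ln X_i=Z_i^*+\alpha_i\mathcal E_0+\mathcal E_1/\nu_i. \tag{6}
$$
This is model (1) with $Z_i=\exp(Z_i^*+\alpha_i\mathcal E_0)$ and $P=\exp(\mathcal E_1)$. Krupskii (2026, Proposition 4) determined which pairs are upper tail dependent when neither $\alpha_i\nu_i$ nor $\alpha_k\nu_k$ equals one. The next result removes this restriction.

**Proposition 3.** *In model (6), the pair $(X_i,X_k)^\top$ is upper tail dependent if and only if $\alpha_i\nu_i$ and $\alpha_k\nu_k$ are both smaller than one, both equal to one, or both larger than one.*

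Appendix A.1 contains the proof.

## 4 Conclusion

We obtained the stable tail dependence function of a Pareto mixture from one exact identity and one dominated convergence argument. Because the identity normalizes itself, it remains useful when no expansion of a marginal tail is available, as in Proposition 2(a). It also holds at finite thresholds, and so may be a convenient starting point for studying these copulas at subasymptotic levels.

## A Appendix

### A.1 Proof of Proposition 3

Put $\kappa_l=\alpha_l\nu_l$. Here $Y_l=\exp(\nu_lZ_l^*+\kappa_l\mathcal E_0)>0$, and $\zeta_l$ is finite exactly when $\kappa_l<1$. If one of $\kappa_i,\kappa_k$ is smaller than one, Corollary 1 and Proposition 2(a) show that the pair is upper tail dependent if and only if both are.

Following Krupskii (2026), we may exchange the roles of $\mathcal E_0$ and $\mathcal E_1$, which replaces each $\kappa_l$ by $1/\kappa_l$. Hence, if one of $\kappa_i,\kappa_k$ is larger than one, the pair is upper tail dependent if and only if both are.

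The remaining case is $\kappa_i=\kappa_k=1$. The pair then has the form (1) with components $\exp(Z_l^*)$ and factor $Q=\exp(\mathcal E_0+\mathcal E_1)$. By Remark 1, identity (5) holds with $p_l=\bar F_Q(t_l/Y_l^*)$, where $Y_l^*=\exp(\nu_lZ_l^*)$ and $t_l\to\infty$.

The function $z\bar F_Q(z)$ equals $z$ for $z\le1$ and $1+\ln z$ for $z>1$. It is nondecreasing, while $\bar F_Q$ is nonincreasing, so
$$
0\le\frac{p_l}{\bar F_Q(t_l)}\le\max(1,Y_l^*)\qquad\text{and}\qquad\frac{p_l}{\bar F_Q(t_l)}\to Y_l^*\quad\text{pointwise}.
$$
Dominated convergence gives $p_l/\mathrm E\,p_l\to Y_l^*/\mathrm E\,Y_l^*$ in $L^1$. By (5),
$$
\lambda_U^{X_i,X_k}=\mathrm E\min\left(Y_i^*/\mathrm E\,Y_i^*,\;Y_k^*/\mathrm E\,Y_k^*\right)>0. \qquad\Box
$$
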